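# Shortening the Pareto Frontier of Adjustment Sets by Exceeding the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a budget $k$, a causal graph may have about $4^k$ minimal adjustment sets that are Pareto-optimal in cost and variance. We ask how many sets are needed when each may cost up to $K\ge k$, if together they must match the variance of every minimal set within the original budget, in every distribution. We determine the worst-case answer for all $k$ and $K$, up to a factor of $O(k^2)$. For $K=\alpha k$ it grows as $\beta(\alpha)^k$, where $\beta(\alpha)=4^\alpha\alpha^\alpha(\alpha-1)^{\alpha-1}/(2\alpha-1)^{2\alpha-1}$. Doubling the budget thus lowers the base from $4$ to $64/27$, and no constant factor lowers it to $2$. The upper bound comes from a randomized algorithm that runs in time $O(K(n+m))$ per set. The lower bound holds even if any fixed loss in variance is tolerated and the sets are chosen adaptively from data.

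## 1 INTRODUCTION

A causal effect can often be estimated by adjusting for any one of many sets of covariates. These sets differ in their measurement cost and in the variance of the resulting estimator. Kenig [2025] studies this tension for *minimal* adjustment sets. They are the minimal separators of an undirected graph, and moving a separator towards the outcome never increases the variance. Under a budget $k$ it therefore suffices to consider the *important separators*, of which there are at most $4^k$.

This is still a long list, and the graph alone may not tell us which member is best. Budgets, however, are rarely rigid. In Figure 1, paying for one more covariate removes the need to choose between two incomparable sets. We ask how far this goes: *by how much does overspending shorten the list?*

```
            ┌→ a ─→ a1, a2 ─┐
x ←── r ────┤               ├─→ y
│           └→ b ─→ b1, b2 ─┘   ↑
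└───────────────────────────────┘
```

*Figure 1: With budget $3$, either $\{a_1,a_2,b\}$ or $\{a,b_1,b_2\}$ may give the better estimate of the effect of $x$ on $y$. The set $\{a_1,a_2,b_1,b_2\}$ costs $4$ and is always at least as good as both.*

Let $G$ be a causal DAG, possibly with hidden variables, whose covariates have positive integer costs. Let $\mathcal A_k$ be the family of minimal valid adjustment sets of cost at most $k$. We write $Z\le^\sigma_G S$ if the asymptotic variances satisfy $\sigma^2_Z(P)\le\sigma^2_S(P)$ for every distribution $P$ that factorizes according to $G$.

**Definition 1.** A *$(k,K)$-shortlist* is a family $\mathcal Z$ of valid adjustment sets, each of cost at most $K$, such that for every $S\in\mathcal A_k$ some $Z\in\mathcal Z$ satisfies $Z\le^\sigma_G S$.

As in Theorem 1 of Kenig [2025], the benchmark consists of minimal sets. Some such restriction is necessary. If $y$ has many parents unrelated to $x$, any one of them may determine $y$, so a list competing with all valid sets may have to mention them all.

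**Contributions.** Let $\lambda$ be the least cost of a valid adjustment set. At most one set is needed if $\lambda=0$ or $k\le\lambda$, so we assume $1\le\lambda<k\le K$. The answer to our question is governed by

$$
L=L(\lambda,k,K)\stackrel{\text{def}}{=}\frac{\lambda}{2K-\lambda}\cdot\frac{\binom{2K-\lambda}{K}}{\binom{2K-k}{K}}
=\frac{\lambda}{2K-\lambda}\prod_{i=\lambda}^{k-1}\frac{2K-i}{K-i}. \tag{1}
$$

Below, $n$ and $m$ count the vertices and edges of the undirected graph $\mathcal H$ derived from $G$ (Section 3).

**Theorem 1.** Let $\gamma=\min\{(2K-k)/k,\ 32k\}$. There is a randomized algorithm that, given $\mathcal H$, $k$ and $K$, returns a set $Z\in\mathcal A_K$ in time $O(K(n+m))$, such that for every $S\in\mathcal A_k$,
$$\Pr[Z\le^\sigma_G S]\ \ge\ \min\{1,\ 1/(\gamma L)\}.$$
With probability at least $1-2^{-k}$, the outputs of $O(k^2L+k)$ independent runs form a $(k,K)$-shortlist.

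The matching lower bound applies to a much weaker goal. For $\rho>1$, call a valid set $Z$ of cost at most $K$ *$\rho$-good for $P$* if $\sigma_Z^2(P)<\rho\cdot\min_{S\in\mathcal A_k}\sigma^2_S(P)$.

We also allow the use of data. A *pilot study* draws $\nu$ independent units from $P$, one at a time. On each unit it measures $x$, $y$, and a set of covariates of cost at most $K$, which it chooses using the earlier units. It then outputs an adjustment set. The study may be randomized.

**Theorem 2.** For all integers $1\le\lambda<k\le K$ and every $\rho>1$, there are a causal DAG $G$, with unit costs, no hidden variables and least cost $\lambda$, and a random distribution $P$ factorizing according to $G$, such that:

1. Every fixed set is $\rho$-good for $P$ with probability at most $1/L$. Hence a family that contains a $\rho$-good set for every distribution has at least $L$ members. In particular, so does every $(k,K)$-shortlist.
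2. Every pilot study with $\nu$ units outputs a $\rho$-good set with probability at most $(\nu+1)/L$.

The probability in Theorem 1 is therefore optimal when $K=k$, and optimal up to a constant factor when $K=O(k)$. The quantity $L$ is largest at $\lambda=1$, by (4) below, and Stirling's formula gives the following.

**Corollary 1.** Fix $\alpha\ge1$. Up to factors polynomial in $k$, the worst-case size of a smallest $(k,\lfloor\alpha k\rfloor)$-shortlist is $\beta(\alpha)^k$, where
$$\beta(\alpha)=\frac{4^\alpha\,\alpha^\alpha\,(\alpha-1)^{\alpha-1}}{(2\alpha-1)^{2\alpha-1}}.$$

| $\alpha$ | 1 | 1.1 | 1.5 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta(\alpha)$ | 4 | 3.257 | 2.598 | 2.370 | 2.212 | 2 |

For $K\ge k^2$, formula (1) gives $L=\Theta(\lambda2^{k-\lambda}/K)$. Polynomial overspending thus takes roughly the square root of the worst-case length of the list. Beyond that point, the length falls only in inverse proportion to the cost.

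**Previous work on important separators.** Important separators were introduced by Marx [2006], and the bound $4^k$ is implicit in Chen et al. [2009]. They can be listed with polynomial delay (see Korhonen [2020]). Recent extensions to many terminal sets and to local algorithms keep the size bound exact and retain the factor $4^k$ [Anand et al., 2025, 2026].

For separators, the two ends of our trade-off are known. Belbasi and Fürer [2021] prove a tight Catalan bound for $K=k$, which equals $L(1,k,k)$. At the other end, the fault-tolerant reachability construction of Baswana et al. [2018] implicitly gives a single cut of size at most $2^k$ that lies beyond all cuts of size $k$. We know of no earlier study of the range in between.

Approximate Pareto sets [Papadimitriou and Yannakakis, 2000], including those that are exact in one objective [Herzel et al., 2021], are usually studied for a fixed number of objectives. Here every distribution contributes an objective, and all of these must be matched exactly.

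**Challenges and techniques.** The classical enumeration of important separators repeatedly decides whether to keep a vertex of the current separator or to push past it. Overspending makes the two possible mistakes unequal. Keeping a vertex too early is fatal, whereas pushing too far only adds cost. Exploiting such an asymmetry by randomized branching is an idea of Kulik and Shachnai [2020], who applied it to vertex cover and hitting set.

For separators, a single push can raise the cost arbitrarily and replace the whole separator. We therefore push by raising a weight by one unit, a weighted form of the step used by Baswana et al. [2018]. A potential function shows that needless pushes never undo earlier progress.

For the lower bound we use binary trees, the standard extremal example. The difficulty is that one large separator can dominate very many small ones. We weight the small separators according to their shape, and apply the set-pair inequality of Bollobás [1965]. The total weight turns out to be exactly $L$.

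**Organization.** Sections 2 and 3 give background on separators and adjustment sets. We prove Theorem 1 in Section 4 and Theorem 2 in Section 5. The running-time analysis and two counting arguments are deferred to the Appendix.

## 2 BACKGROUND: UNDIRECTED GRAPHS AND SEPARATORS

Let $\mathcal H$ be an undirected graph on a vertex set $V$, with non-adjacent vertices $x,y$. All other vertices have positive integer weights $w(v)$, and we set $w(x)=w(y)=0$. For $B\subseteq V$, let $N(B)$ be the set of vertices outside $B$ with a neighbor in $B$, and let $N[B]=B\cup N(B)$.

A set $S\subseteq V\setminus\{x,y\}$ is a *separator* if $x$ and $y$ lie in distinct components of $\mathcal H-S$. We denote these components by $C_x(S)$ and $C_y(S)$. A separator is *minimal* if no proper subset of it is a separator. For minimal separators we write
$$Z\preceq S\quad\text{if}\quad C_x(S)\subseteq C_x(Z).$$
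This is equivalent to $C_y(Z)\subseteq C_y(S)$ [Kenig, 2025, Proposition 1], so it says that $Z$ is closer to $y$. Every separator $D$ contains the minimal separator $N(C_y(N(C_x(D))))$, which can be computed in linear time.

Fix a set $D\subseteq V\setminus\{x,y\}$ of deleted vertices. A *side* is a set $B\subseteq V\setminus D$ with $x\in B$ and $y\notin N[B]$. Its *boundary weight* is
$$d(B)\stackrel{\text{def}}{=}w(N(B)\setminus D)=w(N[B]\setminus D)-w(B).$$
Sides are closed under union and intersection. Since $N[B\cup B']=N[B]\cup N[B']$ and $N[B\cap B']\subseteq N[B]\cap N[B']$, we have
$$d(B\cup B')+d(B\cap B')\le d(B)+d(B'). \tag{2}$$

By (2), among the sides that contain a given side $B$, the minimizers of $d$ are closed under union. We denote the largest one by $\mathrm{cl}(B)$. A side $A$ is *tight* if $d(B)>d(A)$ for every side $B\supsetneq A$. Every side of the form $\mathrm{cl}(B)$ is tight.

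## 3 BACKGROUND: CAUSAL GRAPHICAL MODELS

Let $G$ be a DAG with an observed treatment $x$ and an observed outcome $y$ that is a descendant of $x$. We consider distributions $P$ that factorize according to $G$ and satisfy the usual positivity and moment conditions. The target is the interventional mean $\mathbb E[y\mid do(x=1)]$.

A set $Z$ of observed covariates is a *valid adjustment set* if $P(y\mid do(x))=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$ for all such $P$. We assume that a valid set exists. The non-parametric estimator that adjusts for $Z$ has asymptotic variance [Rotnitzky and Smucler, 2020]
$$\sigma_Z^2(P)=\mathbb E\left[\frac{\mathrm{Var}(y\mid x=1,Z)}{P(x=1\mid Z)}\right]+\mathrm{Var}\big(\mathbb E[y\mid x=1,Z]\big). \tag{3}$$

We use the following result in the form given by Kenig [2025, eqs. (6) and (8)].

**Theorem 3.** [van der Zander et al., 2019, Smucler et al., 2021] One can construct in polynomial time an undirected graph $\mathcal H$, whose vertices are $x$, $y$ and some of the observed covariates, such that:

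1. The minimal valid adjustment sets of $G$ are exactly the minimal separators of $\mathcal H$.
2. For minimal separators, $Z\preceq S$ implies $Z\le^\sigma_G S$.

We do not need a converse to item 2, because our lower bound works directly with (3).

## 4 SAMPLING ADJUSTMENT SETS BEYOND THE BUDGET

### 4.1 RAISING AND BUYING

A *state* consists of current weights $w$, a set $D$ of *bought* vertices, and a side $A$ that is tight with respect to $w$ and $D$. Initially $w$ is the cost function, $D=\emptyset$ and $A=\mathrm{cl}(\{x\})$, so that $d(A)=\lambda$. The vertices of $\Lambda\stackrel{\text{def}}{=}N(A)\setminus D$ are called *live*. There are two operations.

- **Buy**$(v)$, for $v\in\Lambda$, adds $v$ to $D$. Every remaining side that contains $A$ has $v$ as a neighbor, so its boundary weight drops by exactly $w(v)$. Hence $A$ stays tight.
- **Raise**$(Q)$, for $Q\subseteq\Lambda$, adds $1$ to the weight of each vertex of $Q$, and then replaces $A$ by $\mathrm{cl}(A)$. This increases $d(A)$ by at most $|Q|$.

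For the analysis, fix $S\in\mathcal A_k$ and let $C=C_x(S)$. A state is *safe* if $D\cap C=\emptyset$. In a safe state $A\cup C$ is a side, and we define
$$\Phi\stackrel{\text{def}}{=}d(A\cup C)-d(A).$$

**Lemma 1.** Initially $\Phi\le k-\lambda$. In every safe state:

1. $\Phi\ge0$, with equality if and only if $C\subseteq A$. If $\Phi>0$, then $C$ contains a live vertex.
2. Buying a vertex outside $C$ keeps the state safe and does not change $\Phi$.
3. Raise$(Q)$ does not increase $\Phi$. If $Q\cap C\neq\emptyset$, it decreases $\Phi$ by at least $1$.

*Proof.* In the initial state, (2) gives $\Phi\le d(C)-d(A\cap C)$. Here $d(C)\le k$, and $d(A\cap C)\ge\lambda$ because $N(A\cap C)$ is a separator.

The first claim of item 1 holds because $A$ is tight. If $C\not\subseteq A$, then $C$ meets $N(A)$, since $C$ is connected and contains $x$. By safety, any vertex of $C\cap N(A)$ is live.

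In item 2, both terms of $\Phi$ drop by $w(v)$.

For item 3, we use primes for the state after the operation. Every side $B\supseteq A$ has $Q\subseteq N[B]$, and so $d'(B)=d(B)+|Q\setminus B|$. Let $U=A\cup C$ and $M=A'\cap U$. Then $A\subseteq M\subseteq U$ and $A'\cup C=A'\cup U$. By (2),
$$
\Phi'=d'(A'\cup U)-d'(A')\le d'(U)-d'(M)=\Phi-\big(d(M)-d(A)\big)-|Q\cap(U\setminus M)|.
$$
If $M\ne A$, then $d(M)-d(A)\ge1$ by tightness. If $M=A$, the right-hand side equals $\Phi-|Q\cap C|$. Both cases give the claim. $\square$

### 4.2 FOLLOWING A RANDOM BALLOT WORD

Read a word over $\{+,-\}$ as a walk with steps $\pm1$. For $h\ge1$ and $r\ge0$, let $\mathcal W(h,r)$ be the set of words with exactly $r$ pluses whose walk, started at height $h$, first reaches $0$ at its last step. By the ballot theorem,
$$b(h,r)\stackrel{\text{def}}{=}|\mathcal W(h,r)|=\frac{h}{h+2r}\binom{h+2r}{r}.$$
Set $b(h,-1)=0$. Splitting on the first letter gives
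$$b(h,r)\ge b(h+1,r-1)\quad(h\ge1),\qquad b(h,r)=b(h+1,r-1)+b(h-1,r)\quad(h\ge2). \tag{4}$$

Fix an order on $V$. To *follow* a word from a given state, we read its letters until $\Lambda=\emptyset$. For each letter we take the first live vertex $v$, and perform Raise$(\{v\})$ on a plus and Buy$(v)$ on a minus.

Suppose that $d(A)\le h$ and we follow a word in $\mathcal W(h,r)$. Then $d(A)$ never exceeds the current height of the walk, so the process ends with $\Lambda=\emptyset$. At that point $N(A)\subseteq D$, and $D$ is a separator.

**Lemma 2.** Consider a safe state and integers $h\ge1$, $r$ and $\varphi$ with $d(A)\le h$ and $\Phi\le\varphi\le r$. At least $b(h+\varphi,r-\varphi)$ words of $\mathcal W(h,r)$ lead to a safe final state.

*Proof.* We use induction on $h+2r$.

Suppose first that $\Phi=0$, which includes the case $r=0$. Then $C\subseteq A$. The set $A$ only grows, and its vertices are never bought, so every word leads to a safe state. By (4), $b(h,r)\ge b(h+\varphi,r-\varphi)$.

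Now let $\Phi\ge1$, and let $v$ be the first live vertex.

**Case 1:** $v\in C$. By Lemma 1(3), after a plus the hypotheses hold with parameters $(h+1,r-1,\varphi-1)$. By induction, at least $b(h+\varphi,r-\varphi)$ words beginning with a plus lead to a safe state.

**Case 2:** $v\notin C$. By Lemma 1(1), another live vertex lies in $C$, and so $h\ge d(A)\ge2$.

After a minus, the hypotheses hold with $(h-1,r,\varphi)$, by Lemma 1(2). This gives $b(h+\varphi-1,r-\varphi)$ words.

If $r>\varphi$, then after a plus they hold with $(h+1,r-1,\varphi)$, by Lemma 1(3). This gives $b(h+\varphi+1,r-\varphi-1)$ further words. That count is also valid when $r=\varphi$, since it is then zero.

By (4), the two counts sum to $b(h+\varphi,r-\varphi)$. $\square$

### 4.3 PROOF OF THEOREM 1

Let $q=k-\lambda$. If $K\le16k^2$, let $j=0$. Otherwise, let $j$ be the largest integer in $\{0,\dots,q\}$ with $\lambda2^j\le K/(4q)$. Such an integer exists because $4q\lambda<K$. The algorithm appears in Figure 2.

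```
Algorithm SampleSeparator(H, k, K)
  D ← ∅;  A ← cl({x})
  repeat j times:  Raise(Λ)
  h ← λ·2^j
  draw a word uniformly from W(h, K−h) and follow it
  return a minimal separator Z ⊆ D
```

*Figure 2: Algorithm for sampling a minimal adjustment set of cost at most $K$.*

**Cost.** Since $|\Lambda|\le d(A)$, each of the $j$ initial rounds at most doubles $d(A)$. After these rounds, $d(A)\le h$. From then on, $w(D)+d(A)$ is unchanged by a minus and grows by at most $1$ on a plus. Hence $w(D)\le K$ at the end. The original costs are no larger than the current weights, so $Z\in\mathcal A_K$. The running time is established in Section A of the Appendix.

**Success probability.** If the final state is safe, then the connected set $C$ avoids $Z$. Hence $Z\preceq S$, and $Z\le^\sigma_GS$ by Theorem 3.

By Lemma 1, each initial round decreases $\Phi$ unless it is already zero. After these rounds, $\Phi\le\varphi\stackrel{\text{def}}{=}q-j$. Provided that $h+\varphi\le K$, Lemma 2 gives
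$$
\Pr[Z\preceq S]\ \ge\ \frac{b(h+\varphi,K-h-\varphi)}{b(h,K-h)}=\frac{h+\varphi}{h}\prod_{i=h}^{h+\varphi-1}\frac{K-i}{2K-i-1}. \tag{5}
$$

Suppose that $K\le16k^2$. Then $h=\lambda$ and $h+\varphi=k\le K$. By (1), the bound (5) equals $k/((2K-k)L)=1/(\gamma L)$.

Suppose that $K>16k^2$. Then $h+\varphi\le K/(4q)+q\le K/(2q)$. If $j=q$, the bound (5) equals $1$. Otherwise $2^j>K/(8q\lambda)$, by the choice of $j$. Each factor of the product in (5) is at least $\frac12(1-\frac1{2q})$, and there are $\varphi\le q$ factors. Therefore
$$\Pr[Z\preceq S]\ \ge\ 2^{-\varphi-1}\ >\ \frac{K}{16q\lambda2^q}\ \ge\ \frac1{32qL}\ \ge\ \frac1{\gamma L}.$$
The last two steps use $L\ge\lambda2^q/(2K)$, which follows from (1), and $\gamma>32k-1\ge32q$.

**From samples to a shortlist.** Let $\mathcal F\subseteq\mathcal A_k$ be the set of all possible outputs of the algorithm when $K=k$. Then $|\mathcal F|\le b(\lambda,k-\lambda)\le4^k$. The bound (5) is positive, so every $S\in\mathcal A_k$ satisfies $F\preceq S$ for some $F\in\mathcal F$.

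Now run the algorithm $\lceil3k/p\rceil=O(k^2L+k)$ times with the given $K$, where $p=\min\{1,1/(\gamma L)\}$. The probability that some $F\in\mathcal F$ has no output $Z\preceq F$ is at most $4^ke^{-3k}<2^{-k}$. Outside this event the outputs form a shortlist, because $\preceq$ is transitive. $\square$

### 4.4 ARBITRARY COSTS

Standard rounding makes the exponent depend on the number of covariates rather than on their cost.

**Corollary 2.** Fix an integer $a\ge1$. For arbitrary positive real costs, a budget $\kappa>0$ and an integer $s\ge2$, there is a family of at most $\beta(a)^{(1+1/a)s}s^{O(1)}$ valid sets, each of cost at most $a(a+1)\kappa$, with the following property. For every minimal valid set $S$ with $|S|\le s$ and cost at most $\kappa$, some member $Z$ satisfies $Z\le_G^\sigma S$.

*Proof.* Replace $w(v)$ by $\lceil w(v)s/(a\kappa)\rceil$. Each such $S$ has new cost at most $k=\lfloor(1+1/a)s\rfloor$. Apply Corollary 1 with $\alpha=a$. A set of new cost at most $ak$ has original cost at most $ak\cdot a\kappa/s\le a(a+1)\kappa$. $\square$

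The base $\beta(a)^{1+1/a}$ again tends to $2$ as $a$ grows.

## 5 A MATCHING LOWER BOUND

### 5.1 THE CAUSAL MODEL

Let $G_{\lambda,c}$ consist of $\lambda$ complete binary trees of depth $c$, with edges directed away from the roots, together with $x$ and $y$. Every root is a parent of $x$, every leaf is a parent of $y$, and there is an edge $x\to y$. The covariates are the tree nodes, all observed and of unit cost. Figure 1 shows $G_{1,2}$.

Every non-causal path from $x$ to $y$ goes to a root, down its tree to a leaf, and then to $y$. No such path has a collider. By the adjustment criterion [van der Zander et al., 2019], a set is valid if and only if it meets every root-to-leaf path. The least cost is therefore $\lambda$.

A *pattern* is a set $\tau$ of $q=k-\lambda$ non-leaf tree nodes that is closed under taking parents. Its *tips* are its nodes with no child in $\tau$, and $t(\tau)$ denotes their number. Its *boundary* $\partial\tau$ consists of the nodes outside $\tau$ that are roots or have a parent in $\tau$. The boundary has $\lambda+q=k$ nodes and meets every root-to-leaf path exactly once, so $\partial\tau\in\mathcal A_k$.

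For each pattern we define a distribution $P_\tau$:

- Each tree node $v$ draws an independent uniform sign $\xi_v$. The value of the variable $v$ is the tuple of signs on the path from its root to $v$.
- The treatment is binary and independent of the signs, with $P_\tau(x=1)=1/\rho$.
- The outcome is $y=\prod_{v\in\partial\tau}\xi_v$.

Each tree variable is a function of its parent and its own sign, and $y$ is a function of the leaves. Hence $P_\tau$ factorizes according to $G_{\lambda,c}$.

A set $Z$ of covariates *reveals* $\tau$ if every node of $\partial\tau$ has a descendant in $Z$, where a node counts as its own descendant.

**Lemma 3.** If $Z$ does not reveal $\tau$, then under $P_\tau$ the outcome is a uniform sign independent of $(x,Z)$. Every set that is $\rho$-good for $P_\tau$ reveals $\tau$.

*Proof.* If $Z$ does not reveal $\tau$, then some factor $\xi_v$ of $y$ occurs in no variable of $Z$. This proves the first claim. If such a $Z$ is valid, (3) gives $\sigma_Z^2(P_\tau)=\rho+0$. On the other hand, $y$ is a function of the variables in $\partial\tau$, so $\sigma^2_{\partial\tau}(P_\tau)=0+1$. Thus $Z$ is not $\rho$-good. $\square$

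### 5.2 WEIGHING THE PATTERNS

We give each pattern the weight
$$\mu(\tau)\stackrel{\text{def}}{=}\binom{K-k+t(\tau)}{t(\tau)}^{-1}.$$

**Theorem 4.** [Bollobás, 1965] Let $(X_i,Y_i)$ be finitely many pairs of finite sets, with $X_i\cap Y_{i'}=\emptyset$ if and only if $i=i'$. Then $\sum_i\binom{|X_i|+|Y_i|}{|X_i|}^{-1}\le1$.

**Lemma 4.** The patterns revealed by a set $Z$ of at most $K$ covariates have total weight at most $1$.

*Proof.* We may assume that $Z$ reveals some pattern, and so meets all $\lambda$ trees. Let $T$ be the set of non-leaf nodes both of whose child subtrees meet $Z$. In a tree containing $z\ge1$ nodes of $Z$, the paths from the root to these nodes form a tree with at most $z$ leaves. It has at most $z-1$ branching nodes. Summing over the trees gives $|T|\le K-\lambda$.

Let $\tau$ be revealed by $Z$. Both child subtrees of a node of $\tau$ contain a node of $\partial\tau$, and hence a node of $Z$. So $\tau\subseteq T$. Let $X_\tau$ be the set of tips of $\tau$, and let $Y_\tau=T\setminus\tau$. Then $|X_\tau|=t(\tau)$ and $|Y_\tau|\le K-k$.

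For revealed patterns $\tau$ and $\tau'$, we have $X_\tau\cap Y_{\tau'}=\emptyset$ if and only if $\tau'$ contains all tips of $\tau$. Every node of $\tau$ is an ancestor of a tip, so this is equivalent to $\tau\subseteq\tau'$. Both patterns have $q$ nodes, so it is equivalent to $\tau=\tau'$. Theorem 4 therefore applies, and its term for $\tau$ is at least $\mu(\tau)$. $\square$

The next lemma is proved in Section B of the Appendix.

**Lemma 5.** The patterns of $G_{\lambda,k-\lambda}$ have total weight exactly $L(\lambda,k,K)$.

### 5.3 PROOF OF THEOREM 2

Let $G=G_{\lambda,k-\lambda}$. Draw a pattern $\tau$ with probability $\mu(\tau)/L$, and let $P=P_\tau$. By Lemma 4, a fixed set of at most $K$ covariates reveals $\tau$ with probability at most $1/L$. Item 1 follows from Lemma 3.

For item 2, let $Z_1,\dots,Z_\nu$ be the sets measured by the study, and let $Z_{\nu+1}$ be its output. We may assume that $|Z_{\nu+1}|\le K$. Let $E_\tau$ be the event that one of these sets reveals $\tau$. By Lemma 3, the study can succeed only if $E_\tau$ occurs.

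Let $P_0$ have the same covariates and treatment as every $P_\tau$, but with $y$ an independent uniform sign. By Lemma 3, measuring a set that does not reveal $\tau$ gives an observation with the same law under $P_\tau$ and $P_0$. We can therefore couple the two runs so that they agree until the first revealing set has been chosen. Hence $E_\tau$ has the same probability in both.

Under $P_0$, the sets $Z_i$ are independent of $\tau$, so each reveals it with probability at most $1/L$. A union bound gives $(\nu+1)/L$. $\square$

The determinism in $P_\tau$ is not essential for item 1. Formula (3) is continuous in the conditional probability tables while the treatment probability stays away from zero. Item 1 thus also holds for strictly positive perturbations, after an arbitrarily small decrease in $\rho$.

The graph in this proof has exponentially many vertices. The following proposition, proved in Section B, shows that a factor polynomial in $n$ cannot buy a smaller base.

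**Proposition 1.** Fix a rational $\alpha\ge1$ and $0<\delta<1$. For infinitely many $k$, there is a DAG with $O(k)$ vertices for which both items of Theorem 2 hold with $K=\alpha k$ and with $(\beta(\alpha)-\delta)^k$ in place of $L$.

## 6 CONCLUSION

Exceeding the budget shortens the list of candidate adjustment sets exponentially, with no loss in variance. Formula (1) gives the worst-case length within a factor of $O(k^2)$. Neither tolerating a constant-factor loss in variance nor running a pilot study improves the exponential rate.

Two questions remain open. The first is to close the polynomial gap between Theorems 1 and 2. The second is whether a shortlist can be built deterministically in comparable time, since our construction is randomized.

## APPENDIX

## A RUNNING TIME OF THE SAMPLER

We count arithmetic operations and draws of random integers at unit cost. A uniform word of $\mathcal W(h,r)$ can be drawn letter by letter. When $r\ge1$, the next letter is a plus with probability
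$$\frac{b(h+1,r-1)}{b(h,r)}=\frac{(h+1)r}{h(h+2r-1)}.$$
When $r=0$, it is a minus. The word has at most $2K$ letters, and $j\le K$.

To compute closures, we use the standard flow network of $\mathcal H-D$. The set $A$ is contracted to the source, and $y$ is the sink. Every other vertex $v$ becomes an arc $v_{\rm in}\to v_{\rm out}$ of capacity $w(v)$, and the arcs representing edges have infinite capacity. Given a maximum flow, $\mathrm{cl}(A)$ consists of $A$ and the vertices $v$ for which $v_{\rm out}$ cannot reach $y$ in the residual network.

We maintain an integral maximum flow, whose value is $d(A)$. After a Raise, the old flow is still feasible. We augment it, compute the closure and contract. On Buy$(v)$, the arc of $v$ lies in a minimum cut, so it carries exactly $w(v)$ units. We cancel these units along source-to-sink paths and delete $v$, which leaves a maximum flow.

In total, at most $w(D)\le K$ units are added and the same number are cancelled. Each unit, closure and contraction takes time $O(n+m)$. The total time is $O(K(n+m))$. $\square$

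## B PROOFS FROM SECTION 5

**LEMMA 5.** *The patterns of $G_{\lambda,k-\lambda}$ have total weight exactly $L(\lambda,k,K)$.*

*Proof.* A parent-closed set of $q$ nodes has no node deeper than $q-1$. We may therefore count such sets in a forest of $\lambda$ infinite binary trees.

Let $F$ be the generating function of the nonempty finite parent-closed sets in one tree, with $z$ marking nodes and $\theta$ marking tips. The root has zero, one or two children in the set, so $F=z(\theta+2F+F^2)$. By Lagrange inversion,
$$[z^q](1+F)^\lambda=\frac\lambda q\,[u^{q-1}]\,(1+u)^{\lambda-1}(\theta+2u+u^2)^q.$$
For $1\le t\le q$, the number of patterns with $t$ tips is therefore
$$\frac\lambda q\binom qt\,[u^{q-1}]\,(1+u)^{\lambda-1}(2u+u^2)^{q-t}.$$

Let $r=K-\lambda$, so that $K-k=r-q$. Expanding factorials gives $\binom qt\big/\binom{r-q+t}{t}=\binom r{q-t}\big/\binom rq$. Writing $i=q-t$, we obtain
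$$\sum_\tau\mu(\tau)=\frac{\lambda}{q\binom rq}\,[u^{q-1}]\,(1+u)^{\lambda-1}\sum_{i=0}^{q-1}\binom ri(2u+u^2)^i.$$
Terms with $i\ge q$ do not affect the coefficient of $u^{q-1}$. We may thus extend the inner sum to $i=r$, where it equals $(1+u)^{2r}$. Hence
$$\sum_\tau\mu(\tau)=\frac{\lambda\binom{2r+\lambda-1}{q-1}}{q\binom rq}=\frac{\lambda\,(2K-\lambda-1)!\,(K-k)!}{(2K-k)!\,(K-\lambda)!}=L.\qquad\square$$

**PROPOSITION 1.** *Fix a rational $\alpha\ge1$ and $0<\delta<1$. For infinitely many $k$, there is a DAG with $O(k)$ vertices for which both items of Theorem 2 hold with $K=\alpha k$ and with $(\beta(\alpha)-\delta)^k$ in place of $L$.*

*Proof.* The argument of Section 5.3 applies to any depth $c$ for which patterns exist, with their total weight in place of $L$. It suffices to bound this weight from below for a constant depth.

By Stirling's formula, there is a constant $k_0\ge2$ such that $K_0=\alpha k_0$ is an integer and $L_0=L(1,k_0,K_0)$ satisfies $L_0/(k_0K_0)\ge(\beta(\alpha)-\delta)^{k_0}$. For any $\lambda\ge1$, take $G_{\lambda,k_0-1}$ with $k=\lambda k_0$ and $K=\lambda K_0$. This graph has $O(k)$ vertices.

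Let $g=K_0-k_0$, and let $a_t$ count the parent-closed sets in one tree with $k_0-1$ nodes and $t$ tips. By Lemma 5, some $t\le k_0-1$ satisfies $a_t/\binom{g+t}{t}\ge L_0/k_0$. Choosing one such set in each tree gives $a_t^\lambda$ patterns with $\lambda t$ tips each.

The standard entropy bounds on binomial coefficients give
$$\binom{\lambda(g+t)}{\lambda t}\le\left((g+t+1)\binom{g+t}{t}\right)^{\lambda}\le\left(K_0\binom{g+t}{t}\right)^{\lambda}.$$
These patterns therefore have total weight at least $(L_0/(k_0K_0))^\lambda\ge(\beta(\alpha)-\delta)^k$. $\square$
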